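\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rem}{\noindent\textbf{Remark:}\quad}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\quad}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Recovering All Sparse Signals from $(2+\epsilon)K$\\ Very Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
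\maketitle

\begin{abstract}
\noindent We study exact recovery of \emph{all} $K$-sparse signals of length $N$, with arbitrary signs and magnitudes, when the zero pattern of the design matrix is prescribed. If every set of $k\le K$ coordinates takes part in at least $2k$ measurements, we show that the nonzero entries can be chosen so that a deterministic polynomial-time algorithm recovers every $K$-sparse signal. These entries can be arbitrarily close to any given values. In particular, a very sparse Gaussian design, with its entries rounded independently by a special rule, needs only $(2+\epsilon)K$ measurements. With $d$ nonzero entries per coordinate, $(2+o(1))K(N/K)^{1/d}$ measurements suffice when $\sqrt{\log(eN/K)}\ll d\ll K$. No design of that degree can do better, even with exhaustive search.\\

\noindent To our knowledge, earlier efficient schemes with a uniform guarantee use either a dense matrix or at least of order $K\log(N/K)$ measurements. Our decoder extends the tie estimator of Li and Zhang to ties among many measurements, which it finds by lattice reduction. The entries have polynomially many bits and the tolerance to noise is exponentially small. A second construction attains $(2+\epsilon)K$ measurements with polylogarithmic degree and polylogarithmically many bits per entry.
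\end{abstract}

\section{Introduction}

In {\em compressed sensing}~\cite{Donoho,CRT}, a signal $\x\in\mathbb{R}^{1\times N}$ with at most $K$ nonzero entries is observed through $\y=\x\bS$, where $\bS\in\mathbb{R}^{N\times M}$ is the design matrix. A recovery guarantee is {\em uniform} if one matrix works for all such signals, including those chosen with knowledge of $\bS$. For $N\ge 2K$, uniform recovery is possible exactly when every $2K$ rows of $\bS$ are linearly independent. Hence $M\ge 2K$.

A Vandermonde design attains $M=2K$ in polynomial time, by Prony's method or Reed--Solomon decoding~\cite{Massey,AT}. That design is dense. Uniform recovery by L1 decoding requires $M=\Omega(K\log(N/K))$ for $K\ge2$, whatever the matrix~\cite{FPRU}. This paper shows that a very sparse design can come arbitrarily close to $2K$ measurements and still be decoded in polynomial time.

\subsection{Uniform Recovery with Very Sparse Random Projections}

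Li and Zhang~\cite{LZ} applied very sparse random projections~\cite{LHC} to signals with both positive and negative entries. Their {\em tie estimator} recovers a fixed signal with probability $1-\delta$ from $1.551eK\log(K/\delta)$ measurements, for $\delta\le0.05$. This count does not depend on $N$. Related verification decoders appear in~\cite{Sudocodes,SHOFA}, and~\cite{SHOFA} uses $O(K)$ measurements. These guarantees are not uniform.

Uniform guarantees for sparse designs come from expander graphs~\cite{SS,XH,JXHC,BGIKS,GLPS}. With $d$ nonzero entries per coordinate, the standard decoders require every set of $k\le K$ coordinates to take part in more than $dk/2$ measurements. This ensures that many measurements contain a single nonzero coordinate, and it leads to $M$ of order $K\log(N/K)$. Weaker expansion is known to suffice for nonnegative signals~\cite{KDXH}. It also suffices for linear independence: Larsen et al.~\cite{LPPPYZ} obtain $M=O(K)$ with $d=O(\log(N/K))$ in their work on $K$-wise independent hashing, which does not address decoding.

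Our main result, Theorem~\ref{thm_main}, lowers the expansion needed for efficient decoding from $d/2$ to $2$, on every zero pattern. Any constant greater than $1$ suffices if it holds for sets larger by a constant factor. Theorems~\ref{thm_gauss} and~\ref{thm_degree} deduce the measurement counts stated in the abstract.

Lattice reduction was used in regression by Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GZ,GKZ}, under arithmetic assumptions on the signal. Here the arithmetic structure is placed in the design. We also use $q$-adic lifting~\cite{Dixon} and the rounding idea of Frank and Tardos~\cite{FT}. Our selection step is a form of robust subspace recovery, as studied in~\cite{HM}.

\subsection{Linear Measurements from a Sparse Pattern}

A {\em pattern} is a set $E\subseteq[N]\times[M]$ outside which $\bS$ vanishes. Its {\em degree} is the largest number of entries in a row. For $U\subseteq[N]$, let $\bS_U$ be the submatrix with rows in $U$, and let
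\[
\Gamma(U)=\{j:\ (i,j)\in E\text{ for some } i\in U\}.
\]
By Hall's theorem, some matrix with pattern $E$ identifies all $K$-sparse signals if and only if
\begin{align}\label{eqn_hall}
|\Gamma(U)|\ge |U|\quad\text{whenever } |U|\le 2K.
\end{align}
We assume that, for some rational $0<c\le 1$,
\begin{align}\label{eqn_exp}
|\Gamma(U)|\ge(1+c)|U|\ \text{ if } |U|\le K,\qquad |\Gamma(U)|\ge|U|\ \text{ if } |U|\le(1+1/c)K.
\end{align}
For $c=1$, the first condition implies the second.

Put $n=N+M$ and
\[
D=(n8^n)^n,\qquad H=2^{n^3}n^3D,\qquad q_0=2^{n+1}n(2H+1)^{n^6}.
\]
Fix a prime $q\in(q_0,2q_0]$. It has $O(n^9)$ bits and can be found in randomized polynomial time. For $(i,j)\in E$, draw $a_{ij}$ uniformly from $\{1,\dots,8^n\}$ and $b_{ij}$ uniformly from $\{0,\dots,q-1\}$, all independently. These form matrices $\A$ and $\B$ with pattern $E$. The design is {\em any} integer matrix with pattern $E$ such that
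\begin{align}\label{eqn_design}
\bS\equiv\A+q\B \pmod{q^2}.
\end{align}

We call a design {\em $K$-decodable} if a deterministic algorithm returns every $K$-sparse rational $\x$ from $\x\bS$, in time polynomial in the input length. Each construction has one such algorithm, whose input also includes $\bS$ and the parameters of the construction. No bound on the entries or denominators of $\x$ is fixed in advance. Real signals are treated in Section~\ref{sec_noise}. We write $\be_j$ for the $j$-th unit row vector of length $M$.

\subsection{Generalized Ties}

The estimator of~\cite{LZ} looks for a tie $y_j/s_{ij}=y_{j'}/s_{ij'}$, that is, $y_js_{ij'}-y_{j'}s_{ij}=0$. This is a relation with small integer coefficients, linear in the measurements and in the design entries. We allow such relations to have any number of terms.

Let $\y$ be an integer vector. Consider a family $\bu=(\bu^0,(\bu^{ij})_{(i,j)\in E})$ of column vectors in $\mathbb{Z}^M$, and write $\bu(\B)=\sum_{ij}b_{ij}\bu^{ij}$. We call $\bu$ a {\em generalized tie} if
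\begin{align}\label{eqn_tie}
\y\left(\bu^0+q\,\bu(\B)\right)\equiv0\pmod{q^2}.
\end{align}
The generalized ties form a lattice of dimension $m=M(|E|+1)\le n^3$. We compute an LLL-reduced basis~\cite{LLL}, keep its vectors of Euclidean norm at most $H$, and replace the others by zero. Their components are the columns of $M\times m$ matrices $\R^0$ and $\R^{ij}$. Write $\R(\B)=\sum_{ij}b_{ij}\R^{ij}$.

\subsection{The Minimum Rank Estimator}

To motivate the next step, suppose that the signal depended smoothly on the design, with a fixed support $U$. Then
\[
\frac{\partial\y}{\partial s_{ij}}=x_i\be_j+\frac{\partial\x}{\partial s_{ij}}\,\bS .
\]
The last term lies in the row space of $\bS_U$. So the derivatives at all zero coordinates lie in one space of dimension at most $K$, and the nonzero coordinates appear as outliers.

The decoder sees only one vector $\y$, but it can differentiate the ties that $\y$ satisfies. For each $(i,j)\in E$, we find any row vectors $\bv^{ij},\bw^{ij}\in\F^M$ with
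\begin{align}\label{eqn_sens}
\bv^{ij}\R^0=0,\qquad \bv^{ij}\R(\B)+\bw^{ij}\R^0+\y\R^{ij}=0.
\end{align}
Let $V_1$ be the span of all $\bv^{ij}$. Write $[\bv,\bw]$ for the image of $(\bv,\bw)$ in $\F^M\times(\F^M/V_1)$. We call $\z^{ij}=[\bv^{ij},\bw^{ij}]$ a {\em sensitivity}. The {\em minimum rank estimator} $\hat T$ is the largest minimizer of
\begin{align}\label{eqn_F}
F(T)=c|T|+\dim\mathrm{span}\{\z^{ij}:\ (i,j)\in E,\ i\notin T\},\qquad T\subseteq[N].
\end{align}
The function $F$ is submodular, so its minimizers are closed under union. Thus $i\in\hat T$ exactly when the minimum over sets containing $i$ equals the overall minimum. This can be tested in polynomial time~\cite{Schrijver}.

\subsection{The Decoding Procedure}\label{sec_proc}

Scale $\y$ to an integer vector. One round consists of four steps.
\begin{enumerate}
\item Compute the short generalized ties.
\item Solve (\ref{eqn_sens}) for the sensitivities.
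\item Compute $\hat T$.
\item Solve $\bar\x\A\equiv\y\pmod q$ for $\bar\x\in\{0,\dots,q-1\}^N$ supported in $\hat T$.
\end{enumerate}
We will show that $\bar\x=\x\bmod q$. The next round uses $(\y-\bar\x\bS)/q$ as its measurements, and polynomially many rounds determine $\x$.

\section{Analysis of the Generalized Ties}

We first isolate the two properties of the design that are needed. The rest of the analysis is deterministic and therefore applies to all signals at once.

\subsection{Two Properties of the Design}

For indeterminates $\X=(X_{ij})_{(i,j)\in E}$, define the $2M\times2m$ matrix
\[
\bP(\X)=\begin{pmatrix}\R^0&\R(\X)\\0&\R^0\end{pmatrix}.
\]

\begin{lemma}\label{lem_design}
With probability at least $1-2^{1-n}$, both of the following hold.

\noindent\textbf{(P1)} Over $\mathbb{Q}$ and over $\F$, the rank of every submatrix of $\A$ equals the size of a maximum matching in the corresponding part of $E$.

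\noindent\textbf{(P2)} For all integer $M\times m$ matrices $\R^0,\R^{ij}$ with entries in $[-H,H]$, the rank of $\bP(\B)$ over $\F$ equals the rank of $\bP(\X)$ over the field $\F(\X)$.
\end{lemma}

\rem An adversarial signal can create many ties that have nothing to do with its support. Property (P2) covers every possible collection of short ties, so we never have to tell which ones are of this kind.

\pf{Lemma~\ref{lem_design}} There are at most $2^n$ square submatrices of $\A$. If the pattern of one contains a perfect matching, its determinant is a nonzero polynomial of degree at most $n$ in the $a_{ij}$. By the Schwartz--Zippel lemma, it vanishes with probability at most $n8^{-n}$. So (P1) holds over $\mathbb{Q}$ except with probability $2^{-n}$. Every minor of $\A$ has absolute value at most $D<q$, so the ranks over $\F$ are the same.

There are at most $(2H+1)^{m^2}$ choices of the matrices in (P2). For each, fix a largest nonzero minor of $\bP(\X)$ over $\F$. It has degree at most $2n$, so it vanishes at $\B$ with probability at most $2n/q$. Since $q>q_0$, the union bound gives $2^{-n}$.\done

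Through Lemma~\ref{lem_list}, we assume (\ref{eqn_exp}), (P1) and (P2). We let $\x$ be a rational vector supported in a set $U$ of size $k\le K$, with denominators prime to $q$ and with $\y=\x\bS$ integral. Let $\bar\x=\x\bmod q$, and let $V$ be the row space of $\A_U$ over $\F$. By (\ref{eqn_exp}) and (P1), $\dim V=k$.

\subsection{Existence of the Sensitivities}

\begin{lemma}\label{lem_exist}
The system (\ref{eqn_sens}) has a solution for every $(i,j)\in E$.
\end{lemma}

\pf{Lemma~\ref{lem_exist}} By (\ref{eqn_tie}), $\y\R^0/q$ is an integer vector congruent to $-\y\R(\B)$ modulo $q$. It lies in the rational row space of $\R^0$. By Cramer's rule it equals $\y_1\R^0$, where the denominators of $\y_1$ divide a nonzero minor of $\R^0$ (take $\y_1=0$ if $\R^0=0$). Such a minor has absolute value at most $(MH)^M<q$. We can therefore reduce modulo $q$, and obtain
\[
(\y,\y_1)\,\bP(\B)=0\quad\text{over }\F .
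\]

Let $I$ and $I'$ be the row and column sets of a largest nonsingular submatrix of $\bP(\B)$. Define $\bp(\X)\in\F(\X)^{2M}$ by keeping its coordinates outside $I$ equal to those of $(\y,\y_1)$, and solving for the others so that $\bp(\X)\bP(\X)$ vanishes in the columns $I'$. The common denominator $\det\bP_{I,I'}(\X)$ is nonzero at $\B$. By uniqueness of the solution, $\bp(\B)=(\y,\y_1)$.

By (P2), the columns $I'$ span all columns of $\bP(\X)$. Hence $\bp(\X)\bP(\X)=0$ identically. Taking the formal derivative with respect to $X_{ij}$ at $\B$ gives
\[
\frac{\partial\bp}{\partial X_{ij}}(\B)\,\bP(\B)+(0,\ \y\R^{ij})=0.
\]
This is (\ref{eqn_sens}) with $(\bv^{ij},\bw^{ij})=\frac{\partial\bp}{\partial X_{ij}}(\B)$.\done

\subsection{Structure of the Sensitivities}

\begin{lemma}\label{lem_struct}
For any choice of solutions to (\ref{eqn_sens}), there is a $k$-dimensional subspace $W$ of $\F^M\times(\F^M/V_1)$ such that
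\begin{align}\label{eqn_W1}
&\z^{ij}-[0,\bar x_i\be_j]\in W\quad\text{for all }(i,j)\in E,\\\label{eqn_W2}
&[0,\bw]\in W\quad\text{if and only if}\quad\bw\in V.
\end{align}
\end{lemma}

\rem Without the quotient by $V_1$, the proof would only give dimension at most $2k$. The quotient is what leads to the optimal constant in the number of measurements.

\pf{Lemma~\ref{lem_struct}} We first exhibit ties that are forced by the support. Choose a set $J$ of $k$ measurements with $\det\A_{U,J}\ne0$. For $l\notin J$, Cramer's rule gives a polynomial column vector $\mathbf{f}(\X)$, supported in $J\cup\{l\}$, such that
\begin{align}\label{eqn_cramer}
\X_U\mathbf{f}(\X)=0.
\end{align}
Its entries there are signed $k\times k$ minors of $\X_U$, and its $l$-th entry is $\det\X_{U,J}$. Put
\[
\bu^0=\mathbf{f}(\A),\qquad \bu^{ij}=\frac{\partial\mathbf{f}}{\partial X_{ij}}(\A).
\]
The Taylor expansion of $\mathbf{f}$ at $\A$ has integer coefficients, so (\ref{eqn_design}) gives $\mathbf{f}(\bS)\equiv\bu^0+q\,\bu(\B)\pmod{q^2}$. Since $\y\mathbf{f}(\bS)=0$, the family $\bu$ is a generalized tie. We call these $M-k$ families the {\em true ties}. Their components $\bu^0$ span the right kernel of $\A_U$ over $\F$.

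Every entry of a true tie is zero or a signed minor of $\A$ (the empty minor being $1$). So $\|\bu\|_2\le n^3D$. Expand $\bu$ in the reduced basis $\mathbf{b}_1,\dots,\mathbf{b}_m$, and let $t$ be the last index with a nonzero coefficient. The Gram--Schmidt vector $\mathbf{b}_t^*$ satisfies $\|\mathbf{b}^*_t\|_2\le\|\bu\|_2$. By \cite[Proposition~1.6]{LLL},
\[
\|\mathbf{b}_s\|_2\le2^{(t-1)/2}\|\mathbf{b}_t^*\|_2\le H\quad\text{for all } s\le t.
\]
Thus $\bu$ is an integer combination of basis vectors that were kept. It follows from (\ref{eqn_sens}) that every true tie satisfies
\begin{align}\label{eqn_true}
\bv^{ij}\bu^0=0,\qquad \bv^{ij}\bu(\B)+\bw^{ij}\bu^0+\y\bu^{ij}=0\quad\text{over }\F.
\end{align}

The first equation says that $\bv^{ij}=\xi\A$ for some $\xi\in\F^N$ supported in $U$. In particular, $V_1\subseteq V$. Differentiating (\ref{eqn_cramer}) shows that $\eta\A\bu^{ij}=-\eta_i\be_j\bu^0$ for every $\eta$ supported in $U$ and every $(i,j)\in E$. Since $\y=\bar\x\A$ over $\F$, we get
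\[
\bv^{ij}\bu(\B)=-\xi\B\bu^0,\qquad \y\bu^{ij}=-\bar x_i\be_j\bu^0.
\]
The second equation in (\ref{eqn_true}) becomes $(\bw^{ij}-\xi\B-\bar x_i\be_j)\bu^0=0$. This holds for all true ties, so $\bw^{ij}-\xi\B-\bar x_i\be_j\in V$. Therefore $(\bv^{ij},\bw^{ij})-(0,\bar x_i\be_j)$ belongs to
\[
\tilde W=\{(\xi\A,\ \xi\B+\xi'\A):\ \xi,\xi'\text{ supported in }U,\ \xi\A\in V_1\}.
\]
Because $\A_U$ has rank $k$, we have $\dim\tilde W=\dim V_1+k$, and the elements of $\tilde W$ with first component zero form $\{0\}\times V$. The space $W=\tilde W/(\{0\}\times V_1)$ has the required properties.\done

\section{Analysis of the Minimum Rank Estimator}

\subsection{False Negatives and False Positives}

\begin{lemma}\label{lem_list}
The set $\hat T$ contains the support of $\bar\x$, and $|\hat T|\le(1+1/c)K$. Consequently, one round of the procedure returns $\bar\x$.
\end{lemma}

\rem False positives may occur. They are few enough to be removed by the linear system in Step~4.

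\pf{Lemma~\ref{lem_list}} Let $U_0\subseteq U$ be the support of $\bar\x$, let $U_1=U_0\setminus\hat T$, and put $J=\Gamma(U_1)$. By (\ref{eqn_W1}), $\z^{ij}\in W$ whenever $i\notin U_0$. By (\ref{eqn_W1}) and (\ref{eqn_W2}), the rank modulo $W$ of the sensitivities with $i\in U_1$ equals the rank modulo $V$ of $\{\be_j:j\in J\}$. By (P1) and K\"onig's theorem, this rank is
\begin{align*}
|J|+\mathrm{rank}\,\A_{U,[M]\setminus J}-k
&=|J|-k+\min_{U'\subseteq U}\left(k-|U'|+|\Gamma(U')\setminus J|\right)\\
&=\min_{U'\subseteq U}\left(|\Gamma(U'\cup U_1)|-|U'|\right)\ \ge\ c|U_1|.
\end{align*}
The last step applies (\ref{eqn_exp}) to $U'\cup U_1\subseteq U$.

All sensitivities with $i\notin\hat T\cup U_1$ lie in $W$. Hence enlarging $\hat T$ to $\hat T\cup U_1$ lowers the dimension in (\ref{eqn_F}) by at least $c|U_1|$, and $F(\hat T\cup U_1)\le F(\hat T)$. Since $\hat T$ is the largest minimizer, $U_1$ is empty. Moreover,
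\[
c|\hat T|\le F(\hat T)\le F(U_0)\le c|U_0|+\dim W\le(1+c)K.
\]
By the second condition in (\ref{eqn_exp}) and (P1), the rows of $\A_{\hat T}$ are independent over $\F$. So $\bar\x$ is the only solution in Step~4.\done

\subsection{From One Digit to the Whole Signal}

The next lemma is Dixon's lifting method~\cite{Dixon}. For a nonzero integer design $\bS$, write $D_S=(n\max_{ij}|s_{ij}|)^n$, which bounds all its minors. Suppose that $\bS_U$ has independent rows and that $\Delta$ is a nonzero $|U|\times|U|$ minor of it. For $\x$ supported in $U$, Cramer's rule gives
\begin{align}\label{eqn_size}
\|\Delta\x\|_\infty\le D_S\|\x\bS\|_\infty,\quad\text{and $\Delta\x$ is integral if $\x\bS$ is.}
\end{align}

\begin{lemma}\label{lem_lift}
Let $\bS$ be an integer matrix, $q$ any prime, and $U$ a set such that the rows of $\bS_U$ are independent modulo $q$. Suppose that a polynomial-time procedure, which is not told $U$, returns $\x\bmod q$ from $\x\bS$ whenever $\x$ is supported in $U$ and $\x\bS$ is integral. Then every rational $\x$ supported in $U$ can be recovered from $\x\bS$ in polynomial time.
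\end{lemma}

\pf{Lemma~\ref{lem_lift}} Scale so that $\y=\x\bS$ is integral, and choose $\Delta$ prime to $q$. By (\ref{eqn_size}), the denominators of $\x$ are prime to $q$, so $\bar\x=\x\bmod q$ is defined. The signal $(\x-\bar\x)/q$ is again supported in $U$, and its measurements $(\y-\bar\x\bS)/q$ are integers. After $t$ rounds we know $\x\bmod q^t$.

The numerators and denominators of $\x$ are bounded by $Z=D_S(1+\|\y\|_\infty)$. Once $q^t>2Z^2$, they are determined by this residue, and the extended Euclidean algorithm finds them. The measurements in every round are bounded by $\|\y\|_\infty+2D_S$, so each round takes polynomial time.\done

\subsection{The Worst Case Recovery Guarantee}

\begin{theorem}\label{thm_main}
Let $E$ be any pattern satisfying (\ref{eqn_exp}). With probability at least $1-2^{1-n}$ over $\A$ and $\B$, every integer matrix with pattern $E$ that satisfies (\ref{eqn_design}) is $K$-decodable. In particular, this holds whenever
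\begin{align}\label{eqn_two}
|\Gamma(U)|\ge2|U|\quad\text{for all } |U|\le K.
\end{align}
\end{theorem}

\rem Take any pattern that satisfies the necessary condition (\ref{eqn_hall}), and duplicate each measurement. The new pattern satisfies (\ref{eqn_two}) even with $2K$ in place of $K$. So on every pattern, efficient decoding costs at most a factor of two in measurements and in degree.

\pf{Theorem~\ref{thm_main}} Assume (P1) and (P2). For $|U|\le K$, the rows of $\bS_U\equiv\A_U$ are independent modulo $q$. So by (\ref{eqn_size}), a $K$-sparse signal with integral measurements has denominators prime to $q$. Lemmas~\ref{lem_exist} and~\ref{lem_list} show that one round returns $\x\bmod q$.

A round computes a basis of the solutions of one linear congruence, reduces it by LLL, solves linear systems over $\F$, and minimizes submodular functions. Each of these takes deterministic polynomial time. Lemma~\ref{lem_lift} completes the proof.\done

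\section{Analysis of the Decoder on Very Sparse Designs}

\subsection{Very Sparse Gaussian Projections}

Condition (\ref{eqn_design}) restricts only the last two base-$q$ digits of each entry. Given a real matrix with pattern $E$ and a tolerance $0<\zeta<1$, put $\ell=\lceil\log_2(q^2/\zeta)\rceil$. Round the entry at each $(i,j)\in E$ up to the nearest number of the form
\begin{align}\label{eqn_round}
2^{-\ell}s,\qquad s\in\mathbb{Z},\quad s\equiv a_{ij}+qb_{ij}\pmod{q^2}.
\end{align}
No entry moves by more than $\zeta$, and $2^\ell$ times the rounded matrix satisfies (\ref{eqn_design}).

In the design of~\cite{LZ}, the entries are independent, each being $N(0,1)$ with probability $\gamma$ and zero otherwise. After the rounding (\ref{eqn_round}), they are still i.i.d.

\begin{theorem}\label{thm_gauss}
Let $\epsilon>0$, $M=\lceil(2+\epsilon)K\rceil\le N$, and
\[
\gamma=\min\left\{1,\ \frac{5\log N}{\epsilon K}\right\}.
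\]
For any $0<\zeta<1$, the rounded very sparse Gaussian design is $K$-decodable with probability at least $1-2/N$.
\end{theorem}

\rem The parameter $\epsilon$ may tend to zero. If $K\gg\log N$, we can have $M=(2+o(1))K$ and $\gamma=o(1)$ together. The factor $\log N$ cannot be dropped: if $M=O(K)$, $\gamma\le1/2$ and $\gamma K=o(\log N)$, then with high probability some coordinate is never measured. The theorem makes no claim about the unrounded Gaussian matrix.

\pf{Theorem~\ref{thm_gauss}} If $\gamma=1$, then (\ref{eqn_two}) holds. Otherwise, a violation of (\ref{eqn_two}) gives $k\le K$ coordinates whose entries all lie in some $2k$ measurements. This has probability at most
\[
\sum_{k=1}^K N^kM^{2k}(1-\gamma)^{k(M-2k)}\le\sum_{k\ge1}N^{3k}e^{-\gamma\epsilon Kk}=\sum_{k\ge1}N^{-2k}\le\frac1N .
\]
Apply Theorem~\ref{thm_main}, and note that $2^{1-n}\le1/N$.\done

\subsection{The Optimal Number of Measurements at a Given Degree}

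\begin{theorem}\label{thm_degree}
Let $N\ge2K$ and $3\le d<2K$.

\noindent\textbf{Upper bound:} One can sample in expected polynomial time a design of degree at most $d$ that is $K$-decodable with probability at least $3/4$ and has
\[
M=\left\lceil2K\left(e^5N/K\right)^{1/(d-2)}\right\rceil .
\]
\textbf{Lower bound:} Every design of degree at most $d$ that identifies all $K$-sparse signals has
\[
M\ge(2K-d)\left(\frac{N}{2K}\right)^{1/d}.
\]
\end{theorem}

\rem If $\sqrt{\log(eN/K)}\ll d\ll K$, both bounds equal $(2+o(1))K(N/K)^{1/d}$. In this range, polynomial-time decoding matches exhaustive search, including the leading constant. The two counting arguments below are standard~\cite{Siegel,LPPPYZ}; the decoder is the new part.

\pf{Theorem~\ref{thm_degree}} Let each coordinate choose $d$ measurements uniformly and independently, with replacement. Condition (\ref{eqn_two}) fails with probability at most
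\[
\sum_{k=1}^K\binom Nk\binom M{2k}\left(\frac{2k}M\right)^{dk}\le\sum_{k=1}^K\left[e^3\frac Nk\left(\frac{2k}M\right)^{d-2}\right]^k\le\sum_{k\ge1}e^{-2k}<\frac16,
\]
since the expression in brackets is nondecreasing in $k$. Theorem~\ref{thm_main} gives the upper bound.

For the lower bound, recall that $M\ge2K$, and choose a uniformly random set $J$ of $2K-1$ measurements. Each coordinate has all its entries in $J$ with probability at least $((2K-d)/M)^d$. Fewer than $2K$ coordinates can have this property, because any $2K$ rows are independent. Hence $N((2K-d)/M)^d\le2K$.\done

\section{Analysis with Real Signals and Measurement Noise}\label{sec_noise}

We now allow $\x$ to be real and let the decoder see a rational approximation of $\x\bS$. We use simultaneous approximation \cite[Proposition~1.39]{LLL}: given $\alpha\in\mathbb{Q}^M$ and a rational $0<\delta<1$, one can find in polynomial time $\bp\in\mathbb{Z}^M$ and an integer $\lambda$ with
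\begin{align}\label{eqn_dioph}
\|\lambda\alpha-\bp\|_\infty\le\delta,\qquad1\le\lambda\le Q:=2^{M^2}\delta^{-M}.
\end{align}

\begin{theorem}\label{thm_noise}
Let $\bS$ be a $K$-decodable integer design. There is a number $\kappa$, with $\log\kappa$ polynomial in the size of $\bS$, for which the following holds. Given rational $\y$ and $\sigma>0$ such that $\|\y-\x\bS\|_\infty\le\sigma$ for a $K$-sparse real $\x$, a deterministic polynomial-time algorithm returns $\hat\x$ with
\[
\mathrm{supp}(\hat\x)\subseteq\mathrm{supp}(\x),\qquad\|\hat\x-\x\|_\infty\le\kappa\sigma .
\]
\end{theorem}

\rem To obtain $t$ bits of a real signal, it suffices to read $t+\log_2\kappa$ bits of the measurements after the binary point. The support is exact once $\kappa\sigma$ is below the smallest nonzero $|x_i|$. The factor $\kappa$ is exponentially large, so this is a bound on precision and gives no useful protection against physical noise.

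\pf{Theorem~\ref{thm_noise}} Let $U=\mathrm{supp}(\x)$, and write $V_T$ for the real row space of $\bS_T$. As in (\ref{eqn_cramer}), $V_U$ is defined by equations $\bv\bu=0$, where the $\bu$ are integer vectors with $\|\bu\|_\infty\le D_S$. Put $\delta=1/(4MD_S)$.

We maintain a set $T\subseteq U$, initially empty. Let $\rho$ be the component of $\y$ orthogonal to $V_T$. It is within $\sigma$ of $V_U$ in the maximum norm. If $\|\rho\|_\infty\le Q\sigma/\delta$, output the $\hat\x$ supported in $T$ with $\hat\x\bS=\y-\rho$. By (\ref{eqn_size}), the claim holds with $\kappa=D_S(1+Q/\delta)$.

Otherwise, apply (\ref{eqn_dioph}) to $\alpha=\rho/\|\rho\|_\infty$. Then $\bp$ is within $2\delta$ of $V_U$, so $|\bp\bu|\le2\delta MD_S<1$ for each defining vector $\bu$. As $\bp\bu$ is an integer, $\bp\in V_U$. Also $\langle\bp,\alpha\rangle\ge1-M\delta>0$, so $\bp\notin V_T$. Decoding $\bp$ therefore gives a vector supported in $U$ but not in $T$. We add its support to $T$. This happens at most $K$ times.\done

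\section{Analysis of a Design with Short Entries}

The entries in Theorem~\ref{thm_main} have $O(n^9)$ bits. If we may choose the pattern and accept a polylogarithmic degree, far fewer bits suffice.

\begin{theorem}\label{thm_short}
Let $0<\epsilon\le1$, $N\ge2$ and $1\le K\le N$. One can sample in expected polynomial time an integer design with $M\le(2+\epsilon)K$ that is $K$-decodable with probability at least $3/4$. Its degree and the bit length of its entries are $O((\epsilon^{-1}\log N)^{C})$, for an absolute constant $C$.
\end{theorem}

\rem Hashing into small blocks that are decoded separately is a known technique~\cite{AEL,Indyk}. A uniform guarantee requires many hash functions. Here they all share the same measurements, each modulo its own prime.

\pf{Theorem~\ref{thm_short}} We first recall the expander decoder of~\cite{SS,XH,JXHC}. There is a constant $C_1\ge1$ with the following property (see, e.g.,~\cite{BGIKS}). For $1\le K'\le N$, a random pattern with $d'\le C_1\log N$ entries in each row and at most $C_1K'\log N$ measurements satisfies $|\Gamma(U)|\ge\frac78d'|U|$ for all $|U|\le2K'$, with probability at least $0.9$. For such $U$, at least $\frac34d'|U|$ measurements contain exactly one coordinate of $U$.

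The $0/1$ matrix $\bS''$ of this pattern decodes $K'$-sparse vectors over any field. Start from the estimate zero. Whenever more than half of the residuals at a coordinate share a nonzero value, add that value to its estimate. Each update lowers the number of nonzero residuals, which is initially at most $d'K'$. The support of the error changes by at most one element per update. It never reaches size $2K'$, as that would give at least $\frac32d'K'$ nonzero residuals. So an update is available until the error is zero.

Now put
\[
\epsilon_0=\frac\epsilon8,\qquad\beta=\frac{\epsilon}{8C_1\log N},\qquad t=\left\lceil\frac{6\log(1/\beta)}{\epsilon_0^2}\right\rceil,\qquad K_0=\frac{2(t+1)^2}{\beta^2}.
\]
If $K<K_0$, the Vandermonde design $(i^r)$, $0\le r<2K$, has all the required properties. Assume $K\ge K_0$, and take $\bS''$ with $K'=\lfloor4\beta K\rfloor$. It has at most $\epsilon K/2$ measurements.

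Let $h_1,\dots,h_L$ be independent uniformly random maps from $[N]$ to $\lceil(1+\epsilon_0)K/t\rceil$ buckets, where $L=\lceil4K_0\log(eN/K)\rceil\le4N+1$. For $|U|=K$, let $Z_l$ count the elements of $U$ whose bucket under $h_l$ holds more than $t$ elements of $U$. Call $l$ {\em good} for $U$ if $Z_l\le2\beta K$.

The Chernoff bound gives $\mathbb{E}Z_l\le Ke^{-\epsilon_0^2t/6}\le\beta K$. Moving one element changes $Z_l$ by at most $t+1$. By McDiarmid's inequality, $l$ fails to be good with probability at most $p=e^{-4K/K_0}<1/16$. So at least half of the indices fail with probability at most
\[
2^Lp^{L/2}\le p^{L/4}\le(eN/K)^{-4K}.
\]
With probability at least $1-e^{-3}$, therefore, a strict majority of the indices is good for each $U$.

Let $q_1,\dots,q_L$ be the first $L$ primes above $N$. The matrix $\bS'$ has a measurement $(b,r)$ for each bucket $b$ and each $0\le r<2t$. By the Chinese remainder theorem, choose its entries in $[0,\prod_lq_l)$ so that
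\[
s'_{i,(b,r)}\equiv i^r\,1\{h_l(i)=b\}\pmod{q_l}\quad\text{for all } l.
\]
It has at most $2(1+\epsilon_0)K+2t\le(2+\epsilon/2)K$ measurements, degree at most $2tL$, and entries of $O(L\log N)$ bits. The design is $\bS=[\bS'\ \bS'']$.

Suppose that $l$ is good for $U$, and work modulo $q_l$ with a signal supported in $U$. Each bucket supplies $2t$ power sums. Reed--Solomon decoding finds the unique $t$-sparse vector in that bucket with those sums, if there is one; otherwise we use zero. Errors occur only in overloaded buckets, and number at most $2Z_l\le K'$. The block $\bS''$ corrects them. So the signal is determined modulo $q_l$. In particular the rows of $\bS_U$ are independent modulo $q_l$, and Lemma~\ref{lem_lift} applies.

We run the lifting for every $l$, with a polynomial time limit. A strict majority of the runs return $\x$.\done

\section{Analysis of Patterns without Slack}

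Condition (\ref{eqn_exp}) asks for more than the necessary condition (\ref{eqn_hall}). Some extra assumption is needed, unless small planted cliques can be found efficiently.

\begin{theorem}\label{thm_hard}
Suppose that a randomized polynomial-time construction, given $K$ and any pattern satisfying (\ref{eqn_hall}), outputs a $K$-decodable matrix with that pattern with probability at least $1/2$. Then a clique of size $2r+1$, where $r=\lfloor\nu^{1/10}\rfloor$, planted in the random graph $G(\nu,1/10)$ can be found in polynomial time with probability at least $1/2-o(1)$.
\end{theorem}

\rem Known polynomial-time algorithms need cliques of size of order $\sqrt\nu$~\cite{AKS}, and the smaller case is conjectured to be hard. Similar clique reductions show that the spark of a matrix is hard to compute; see~\cite{TP}.

\pf{Theorem~\ref{thm_hard}} Take the edges of the graph as coordinates. Give each vertex $r$ measurements, each containing all edges at that vertex. Let $K=r(2r+1)$, the number of edges in the clique.

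By the Chernoff bound and a union bound, the following hold with probability $1-o(1)$. Each vertex outside the clique has at most $r/2$ neighbors in it, and each set of $s\le4r+1$ outside vertices spans at most $rs/2$ edges. Then a set of $a$ clique vertices and $s\le 4r+1$ others spans at most $\binom a2+rs\le r(a+s)$ edges. A violation of (\ref{eqn_hall}) would be a set $U$ of edges on $v$ vertices with $rv<|U|\le2K$, so that $v\le4r+1$. We have just excluded this.

Assume that the construction succeeds. The $K$ rows indexed by clique edges are independent, and they are supported on the $K$ measurements of the clique vertices. For each such measurement $j$, the decoder applied to $\be_j$ must therefore return a signal supported on clique edges.

Start with one vertex. Repeatedly decode $\be_j$ for all measurements of the current vertices, and add the endpoints of the edges returned. If we start in the clique, the process ends at a subset $X$ of the clique whose edges span $r|X|$ unit vectors. Then $\binom{|X|}2\ge r|X|$, so $X$ is the whole clique. We try every starting vertex, with a polynomial time limit.\done

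\section{Conclusion}

For exact uniform recovery, a design can be very sparse, use nearly the minimum of $2K$ measurements, and admit a polynomial-time decoder. The zero pattern only needs two measurements per coordinate on sets of size at most $K$. The decoder uses ties among many measurements, so it does not depend on any measurement isolating a single coordinate.

These results concern polynomial-time solvability. The algorithm is far slower than the single scan of~\cite{LZ}, and we do not propose it for practical use. It remains open whether the same sparse patterns allow noise amplification polynomial in $N$, and whether the rounding in Theorem~\ref{thm_gauss} can be omitted.

\begin{thebibliography}{99}\small

\bibitem{AT} M. Ak\c{c}akaya and V. Tarokh. A frame construction and a universal distortion bound for sparse representations. {\em IEEE Trans. Signal Process.}, 56, 2008.

\bibitem{AEL} N. Alon, J. Edmonds, and M. Luby. Linear time erasure codes with nearly optimal recovery. In {\em FOCS}, 1995.

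\bibitem{AKS} N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. {\em Random Structures Algorithms}, 13, 1998.

\bibitem{SHOFA} M. Bakshi, S. Jaggi, S. Cai, and M. Chen. SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits. {\em IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{BGIKS} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

\bibitem{CRT} E. Cand\`es, J. Romberg, and T. Tao. Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information. {\em IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{Dixon} J. D. Dixon. Exact solution of linear equations using $p$-adic expansions. {\em Numer. Math.}, 40, 1982.

\bibitem{Donoho} D. L. Donoho. Compressed sensing. {\em IEEE Trans. Inform. Theory}, 52, 2006.

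\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. {\em J. Complexity}, 26, 2010.

\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. {\em Combinatorica}, 7, 1987.

\bibitem{GKZ} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.

\bibitem{GZ} D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. arXiv:1803.06716, 2018.

\bibitem{GLPS} A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. arXiv:1402.1726, 2014.

\bibitem{HM} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In {\em COLT}, 2013.

\bibitem{Indyk} P. Indyk. Explicit constructions for compressed sensing of sparse signals. In {\em SODA}, 2008.

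\bibitem{JXHC} S. Jafarpour, W. Xu, B. Hassibi, and R. Calderbank. Efficient and robust compressed sensing using high-quality expander graphs. arXiv:0806.3802, 2008.

\bibitem{KDXH} M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi. Sparse recovery of nonnegative signals with minimal expansion. {\em IEEE Trans. Signal Process.}, 59, 2011.

\bibitem{LPPPYZ} K. G. Larsen, R. Pagh, G. Persiano, T. Pitassi, K. Yeo, and O. Zamir. Optimal non-adaptive cell probe dictionaries and hashing. arXiv:2308.16042, 2023.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, Jr., and L. Lov\'asz. Factoring polynomials with rational coefficients. {\em Math. Ann.}, 261, 1982.

\bibitem{LHC} P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In {\em KDD}, 2006.

\bibitem{LZ} P. Li and C.-H. Zhang. Compressed sensing with very sparse Gaussian random projections. arXiv:1408.2504, 2014.

\bibitem{Massey} J. L. Massey. Shift-register synthesis and BCH decoding. {\em IEEE Trans. Inform. Theory}, 15, 1969.

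\bibitem{Sudocodes} S. Sarvotham, D. Baron, and R. G. Baraniuk. Sudocodes: Fast measurement and reconstruction of sparse signals. In {\em ISIT}, 2006.

\bibitem{Schrijver} A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. {\em J. Combin. Theory Ser. B}, 80, 2000.

\bibitem{Siegel} A. Siegel. On universal classes of fast high performance hash functions, their time-space tradeoff, and their applications. In {\em FOCS}, 1989.

\bibitem{SS} M. Sipser and D. A. Spielman. Expander codes. {\em IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem{TP} A. M. Tillmann and M. E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. {\em IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{XH} W. Xu and B. Hassibi. Efficient compressive sensing with deterministic guarantees using expander graphs. In {\em IEEE Information Theory Workshop}, 2007.

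\end{thebibliography}

\end{document}
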